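# The exact step-size range of the inertial projected reflected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable variational inequalities over closed convex sets, with an operator that is monotone and $L$-Lipschitz continuous on a whole Hilbert space. We prove that the projected reflected gradient method with constant step size $\lambda>0$ and constant inertial factor $\theta\ge0$ converges weakly on all such problems if and only if
$$3(\lambda L)^2<(1-3\theta)(1+\theta).$$
In particular, the exact range for Malitsky's method ($\theta=0$) is $\lambda L<1/\sqrt3$, as recently conjectured. In the same range, convergence is linear when the operator is strongly monotone. The proof rests on an inequality for monotone Lipschitz operators, obtained by eliminating the interior nodes of an electrical network with complex conductances.

**Keywords:** variational inequalities; reflected gradient method; inertia; sharp step size; Zames–Falb multipliers.

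**2020 MSC:** 47H05; 47J20; 47J25; 65K15; 90C25.

## 1. Introduction

Given a subset $\mathcal C$ of a real Hilbert space $\mathbb H$ and an operator $\mathcal A:\mathbb H\to\mathbb H$, we study the variational inequality problem (VIP)
$$\text{find } x^*\in\mathcal C\ \text{ with }\ \langle \mathcal Ax^*,y-x^*\rangle\ge0\quad\text{for all } y\in\mathcal C. \tag{1}$$
We write $S$ for its solution set.

**Assumption 1.1.**

(a) $\mathcal C$ is closed and convex.

(b) $\mathcal A$ is monotone and $L$-Lipschitz continuous on $\mathbb H$, with $L>0$.

(c) $S\neq\emptyset$.

The extragradient method [8] uses two projections and two evaluations of $\mathcal A$ per step. Popov's method [13] saves one evaluation. Malitsky [10] saved a projection as well, with the projected reflected gradient method
$$x_{n+1}=P_{\mathcal C}\big(x_n-\lambda\mathcal A(2x_n-x_{n-1})\big), \tag{2}$$
and proved weak convergence for $\lambda L<\sqrt2-1$. Cevher and Vũ [3] extended this result to monotone inclusions.

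Izuchukwu and Shehu [7] added an inertial term:
$$x_{n+1}=P_{\mathcal C}\big(x_n+\theta(x_n-x_{n-1})-\lambda\mathcal A(2x_n-x_{n-1})\big). \tag{3}$$
Their step size is self-adaptive and their theorem requires $\theta<1/7$. For constant steps, it gives convergence when $\lambda L<(\sqrt2-1)(1-7\theta)$; see [7, Remark 3.2 and Theorem 4.4].

The true range has remained unknown even for (2). Chang, Li and Yang [4] note that it is unclear whether the proximal form of (2) allows steps up to $1/(2L)$. Shehu [17] showed that this value cannot be exceeded when the projection is replaced by a general resolvent. In [16], he used a planar rotation to obtain the upper bound $1/\sqrt3$ for a family of schemes containing (2). He conjectured that this constant is exact and left the projected case open. When $\mathcal C=\mathbb H$, method (2) coincides with Popov's method, and to our knowledge the constant $1/\sqrt3$ for that case is due to [12].

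**Question.** For exactly which pairs $(\theta,\lambda)$ does (3) converge on every problem satisfying Assumption 1.1?

For $0\le\theta<1/3$, put
$$\ell_\theta:=\sqrt{(1-3\theta)(1+\theta)/3}.$$
Our results, all for constant parameters $\theta\ge0$ and $\lambda>0$, are as follows.

- If $\theta<1/3$ and $\lambda L<\ell_\theta$, then (3) converges weakly under Assumption 1.1, and its residuals are square summable (Theorem 4.3).
- For every other pair, (3) fails on a linear problem in the plane (Theorem 4.4).
- In the convergence range, (3) converges $R$-linearly if $\mathcal A$ is also strongly monotone (Theorem 5.1). Unlike [7, Theorem 5.3], this needs no relation between $\theta$ and the modulus of strong monotonicity.

For $\theta=0$, this confirms the constant conjectured in [16] for method (2). For the value $\theta=0.99/7$ used in the experiments of [7], the guaranteed bound on a constant $\lambda L$ rises from about $0.004$ to about $0.468$.

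We use Zames–Falb multipliers [18] and the continuation argument of Megretski and Rantzer [11]; see [9] for such tools in optimization. It is known that the pairwise monotonicity and Lipschitz inequalities do not characterize the data of a monotone Lipschitz operator [15], and that auxiliary points strengthen them [14]. Cai and Zheng [2] used the auxiliary values $\mathcal Ax_n$ to analyse (2).

Our new ingredient is to choose the auxiliary points as potentials in a complex network. This choice is related to Kron reduction [6] and to the saddle-point principle for complex conductivity [5]. One network serves all values of $\theta$.

Section 2 fixes the notation, and Section 3 constructs the multiplier. Sections 4 and 5 treat weak and linear convergence. Section 6 gives a consequence for optimal control, and Section 7 contains closing remarks.

## 2. Preliminaries

We use the following standard facts [1].

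- Proximal maps of proper lower semicontinuous convex functions are nonexpansive.
- Under Assumption 1.1, $\mathcal A+N_{\mathcal C}$ is maximally monotone and its zeros form $S$. Its graph is sequentially closed in the weak $\times$ strong topology.
- (Opial's lemma.) If $\|x_n-x^*\|$ converges for each $x^*\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.

Let $\ell^2=\ell^2(\mathbb Z;\mathbb H)$. Its inner product and norm are also written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A *symbol* is a function $M(z)=\sum_kM_kz^k$ of $z=e^{i\omega}$ with absolutely summable coefficients. It acts on sequences by $(Mx)_n=\sum_kM_kx_{n-k}$, and it is *even* if $M_{-k}=M_k$. We set
$$D:=|1-z|^2=2-z-z^{-1}.$$

**Definition 2.1.** The class $\mathcal Z$ consists of the symbols with real coefficients such that $M(1)\ge0$ and $M_k\le0$ for all $k\ne0$. Such a symbol can be written as
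$$M=M(1)+\sum_{k\neq0}|M_k|(1-z^k). \tag{4}$$

**Lemma 2.2** (Zames–Falb inequality). *Let $\psi$ be convex with $\min\psi=\psi(0)=0$. Let $x,\nu\in\ell^2$ satisfy $\nu_n\in\partial\psi(x_n)$ for all $n$. Then $\langle\nu,Mx\rangle\ge0$ for every $M\in\mathcal Z$.*

*Proof.* Since $0\le\psi(x_n)\le\langle\nu_n,x_n\rangle$, the values $\psi(x_n)$ are summable and $\langle\nu,x\rangle\ge0$. Summing $\langle\nu_n,x_n-x_{n-k}\rangle\ge\psi(x_n)-\psi(x_{n-k})$ over $n$ gives $\langle\nu,(1-z^k)x\rangle\ge0$. Now use (4). ∎

**Definition 2.3.** Let $M'$ and $M''$ be real even symbols. We call $M'+iM''$ *admissible* if
$$2\langle f,M'y\rangle+\langle y,M''y\rangle-\langle f,M''f\rangle\ge0 \tag{5}$$
whenever $y\in\ell^2$ and $f_n=\Phi(y_n)$, where $\Phi:\mathbb H\to\mathbb H$ is monotone and nonexpansive with $\Phi(0)=0$.

Admissible symbols form a convex cone. Every even $M\in\mathcal Z$ is admissible, because
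$$\langle f,My\rangle=M(1)\langle f,y\rangle+\sum_{k\ge1}|M_k|\,\langle(1-z^k)f,(1-z^k)y\rangle\ge0 .$$

## 3. The method and its multiplier

### 3.1. The method in terms of symbols

Fix $x^*\in S$ and translate it to $0$. Let $\iota_{\mathcal C}$ be the indicator function of $\mathcal C$, and put
$$\Phi(y)=\lambda(\mathcal Ay-\mathcal A0),\qquad \psi=\iota_{\mathcal C}+\lambda\langle\mathcal A0,\cdot\rangle .$$
Then $\Phi(0)=0$ and $\min\psi=\psi(0)=0$. Write
$$d_n=x_n-x_{n-1},\qquad y_n=x_n+d_n,\qquad f_n=\Phi(y_n).$$
Method (3) is the case $u=0$ of the forced recursion
$$x_{n+1}=\operatorname{prox}_\psi(x_n+\theta d_n-f_n+u_{n+1}). \tag{6}$$
Equivalently,
$$d_{n+1}-\theta d_n+f_n+\nu_{n+1}=u_{n+1},\qquad \nu_{n+1}\in\partial\psi(x_{n+1}). \tag{7}$$

Define
$$p=(1-z)(1-\theta z),\qquad q=z(2-z),\qquad \gamma=\tfrac{1+\theta}3+\theta D .$$
For sequences indexed by $\mathbb Z$, equation (7) reads $px+zf+\nu=u$, and we have $zy=qx$. On the unit circle, $|q|^2=1+2D$ and $|p|^2=D((1-\theta)^2+\theta D)$. Direct expansion gives
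$$2\operatorname{Re}(p\bar q)=D(1-3\theta-D),\qquad \tfrac{(1-3\theta)(1+\theta)}{3}|q|^2-|p|^2=\gamma\,(1-3\theta-D), \tag{8}$$
$$\gamma q+Dp=\tfrac{1-2\theta}3\,(9-7z+2z^2-3z^{-1})+\theta(1+2D). \tag{9}$$

We shall construct a positive even symbol $X$ such that $X(\gamma+i\ell_\theta D)$ is admissible and $X(\gamma q+Dp)\in\mathcal Z$.

### 3.2. A network inequality

Fix the constants
$$\sigma=\frac{i\sqrt3}{25},\qquad \kappa=\frac{i\sqrt3}{6},\qquad \varrho=\frac35,\qquad \varphi_k=\frac2{375}\varrho^{\,k-7}\quad(k\ge7).$$
Put $b=\sum_{k\ge7}\varphi_k=1/75$, and let
$$B=\sum_{k\ge7}\varphi_k(1-\cos k\omega),\qquad h=4\sigma+(1+\sigma)(b+\kappa)=-\frac1{150}+\frac{409}{1250}\,i\sqrt3 .$$

**Lemma 3.1.** *The symbol*
$$M=(1+\sigma)D+2B-\frac{(1+\sigma)(D+B)^2}{D+h}$$
*is admissible.*

*Proof.* Extend the inner product of $\mathbb H$ to a complex *bilinear* form on $\mathbb H+i\mathbb H$, and write $\xi^2$ for the product of $\xi$ with itself. Thus
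$$(y+if)^2=\|y\|^2-\|f\|^2+2i\langle y,f\rangle .$$
Let $[\cdot,\cdot]$ be the corresponding bilinear form on square summable sequences.

Take $\Phi,y,f$ as in Definition 2.3 and put $\xi_n=y_n+if_n$. The left side of (5) equals $\operatorname{Im}[\xi,M\xi]$.

Let $\mathcal G=\{v+i\Phi(v):v\in\mathbb H\}$. The square of a difference of two points of $\mathcal G$ lies in the closed first quadrant. Its product with any number in that quadrant therefore has nonnegative imaginary part. Hence the quadratic form
$$\begin{aligned}\mathcal E(\xi,\eta,\zeta)=\sum_n\Big\{&2(\zeta_n-\eta_n)^2+2(\zeta_n-\eta_{n+1})^2+2\sigma(\zeta_n-\xi_n)^2+2\sigma(\zeta_n-\xi_{n+1})^2\\&+\kappa(\eta_n-\xi_n)^2+\tfrac12\sum_{|k|\ge7}\varphi_{|k|}(\eta_n-\xi_{n+k})^2\Big\}\end{aligned}$$
has nonnegative imaginary part whenever all entries of the three square summable sequences lie in $\mathcal G$.

We now compute the stationary value of $\mathcal E$ over unrestricted $(\eta,\zeta)$. Put $w=\eta-\xi$. The stationary value of the first four terms with respect to $\zeta_n$ is
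$$(\eta_{n+1}-\eta_n)^2+\sigma(\xi_{n+1}-\xi_n)^2+\frac{\sigma}{1+\sigma}(w_n+w_{n+1})^2 .$$
Summing over $n$ and adding the last two terms gives
$$[\xi,((1+\sigma)D+2B)\xi]+2[w,(D+B)\xi]+\Big[w,\frac{D+h}{1+\sigma}\,w\Big].$$
Since $\operatorname{Im}h>0$, the operator $D+h$ is boundedly invertible. So there is a square summable stationary point $(\eta^\circ,\zeta^\circ)$, and $\mathcal E(\xi,\eta^\circ,\zeta^\circ)=[\xi,M\xi]$.

Let $\eta_n$ and $\zeta_n$ be the points of $\mathcal G$ with the same real parts as $\eta_n^\circ$ and $\zeta_n^\circ$. Then $\eta=\eta^\circ+iv$ and $\zeta=\zeta^\circ+iv'$ with real $v,v'\in\ell^2$. By stationarity,
$$[\xi,M\xi]=\mathcal E(\xi,\eta,\zeta)-\mathcal E(0,iv,iv')=\mathcal E(\xi,\eta,\zeta)+\mathcal E(0,v,v').$$
Both terms on the right have nonnegative imaginary part. For the second term, this holds because $v$ and $v'$ are real. ∎

### 3.3. The multiplier

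Define the real even symbols
$$G=\frac{B^2}D,\qquad F=D+2B+G,\qquad V=\frac{F}{|D+h|^2},\qquad X=\frac1{25}+\Big(\frac{614}{1875}-\frac D{25}\Big)V .$$
They are rational in $z$ with no poles on the circle, so their coefficients decay exponentially.

Since $(D+B)^2=DF$, we have $M=(1+\sigma)D+2B-(1+\sigma)(D+\bar h)DV$. Separating real and imaginary parts gives
$$X(1+i\sqrt3D)=M+E,\qquad E:=\tfrac1{25}+G+(c_1+c_2D)V, \tag{10}$$
where
$$c_1=\tfrac{614}{1875}-|h|^2\approx0.0062427,\qquad c_2=\tfrac1{150}+\tfrac3{25}\cdot\tfrac{409}{1250}-\tfrac1{25}\approx0.0059307 .$$
Finally, put
$$P=(1+2D)X,\qquad Z=(9-7z+2z^2-3z^{-1})X .$$

**Lemma 3.2.** *The symbols $E$, $Z$ and $X(1+\tau D)$, for $3/4\le\tau\le2$, belong to $\mathcal Z$. Moreover, $P\ge1/25$ and $X>0$ on the unit circle.*

*Proof.* Since $G(1)=V(1)=0$, all the symbols in the statement equal $1/25$ at $z=1$. We compute their coefficients explicitly. All decimals below are rounded values of exactly defined numbers.

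*Step 1: the coefficients of $F$.* Write $D_k=|1-z^k|^2$. Then
$$B^2=\sum_{k,l\ge7}\varphi_k\varphi_l\Big(D_k-\tfrac14D_{k+l}-\tfrac14D_{|k-l|}\Big).$$
The $n$th coefficient of $D_k/D$ is $(k-|n|)_+$. Summing geometric series gives, for $n\ge0$,
$$G_n=b^2\Big(s_n-\frac{t_n}4-\frac{15}{32}\varrho^n\Big),$$
where
$$s_n=\begin{cases}\frac{17}2-n,&n\le7,\\ \frac32\varrho^{n-7},&n\ge7,\end{cases}\qquad t_n=\begin{cases}17-n,&n\le12,\\ (n-9)\varrho^{n-13},&n\ge12.\end{cases}$$
Furthermore, $F_0=2+2b+G_0$, $F_1=-1+G_1$, $F_n=G_n$ for $2\le n\le6$, and $F_n=G_n-\varphi_n$ for $n\ge7$. In particular, for $n\ge12$ we have $G_n<0$ and
$$10^6F_n=-\big(616.39+74.07(n-12)\big)\varrho^{n-12}.$$

*Step 2: the coefficients of $V$.* Factor
$$|D+h|^2=\beta^{-1}|1-\alpha z+\beta z^2|^2,\qquad \alpha\approx1.00891389,\quad\beta\approx0.33881721 .$$
With $U=\beta^{-1}(1-\alpha z+\beta z^2)V$, we obtain
$$U_n=F_n+\alpha U_{n+1}-\beta U_{n+2},\qquad V_n=\beta U_n+\alpha V_{n-1}-\beta V_{n-2}. \tag{11}$$
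For $n\ge12$, the only bounded solution of the first recursion is
$$10^6U_n=-\big(1293.40+143.38(n-12)\big)\varrho^{n-12}.$$
Running that recursion backwards gives $U_{11},\dots,U_0$.

Since $V_{-n}=V_n$, the second recursion at $n=0,1,2$ determines $V_0,V_1,V_2$. It then determines every $V_n$. The other coefficients follow by the finite convolutions that define $X,P,Z,E$. Table 1 lists the results.

**Table 1.** Coefficients multiplied by $10^6$. Every entry has error less than $2$.

| $n$ | $V_n$ | $X_n$ | $P_n$ | $Z_n$ | $Z_{-n}$ | $E_n$ |
|---|---|---|---|---|---|---|
| 0 | 462386.1 | 162091.1 | | | | |
| 1 | 95824.1 | 39825.9 | −95833 | −652723 | −82038 | −82 |
| 2 | −59569.7 | −14609.6 | −96234 | −1387 | −100859 | −639 |
| 3 | −92527.4 | −28233.0 | −64420 | −889 | −73887 | −546 |
| 4 | −73819.7 | −23762.9 | −32389 | −515 | −40347 | −310 |
| 5 | −44846.3 | −14979.6 | −11335 | −886 | −15702 | −154 |
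| 6 | −23220.0 | −8018.7 | −1829 | −2379 | −2693 | −132 |
| 7 | −11967.3 | −4152.9 | −193 | −4404 | −230 | −220 |
| 8 | −6565.9 | −2266.9 | −251 | −3202 | −151 | −265 |
| 9 | −4084.8 | −1389.0 | −481 | −2043 | −389 | −278 |
| 10 | −2886.5 | −965.1 | −602 | −1329 | −558 | −269 |
| 11 | −2184.3 | −722.6 | −586 | −880 | −581 | −245 |
| 12 | −1664.0 | −548.4 | −485 | −590 | −502 | −212 |
| 13 | −1230.9 | −406.0 | | | | |
| 14 | −870.8 | −288.2 | | | | |
| 15 | −587.6 | | | | | |

*Step 3: the remaining coefficients.* Let $r$ be a root of $r^2-\alpha r+\beta=0$. It is nonreal, and $|r|=\sqrt\beta<0.583<\varrho$. By (11), for $n\ge10$ the sequence $10^6V_n$ has the form
$$-\big(a+a'(n-12)\big)\varrho^{n-12}+\operatorname{Re}(c\,r^{n-12}). \tag{12}$$
Substitution gives $a\approx1832.56$ and $a'\approx187.11$. The values of $V_{12}$ and $V_{13}$ then give $|c|\approx396.0$.

Applying a real Laurent polynomial $\Lambda$ to (12) replaces $(a,a',c)$ by
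$$\big(a\Lambda(\varrho^{-1})-a'\varrho^{-1}\Lambda'(\varrho^{-1}),\ \ a'\Lambda(\varrho^{-1}),\ \ c\Lambda(r^{-1})\big).$$
Thus, for $n\ge13$, each of the following sequences, multiplied by $10^6$, has the form (12) with the constants shown.

| | $X_n$ | $P_n$ | $Z_n$ | $Z_{-n}$ | $E_n-G_n$ |
|---|---|---|---|---|---|
| $a$ | 611.7 | 420.4 | 587.3 | 459.8 | 9.7 |
| $a'$ | 63.3 | 29.5 | 68.9 | 32.9 | 0.9 |
| $\lvert c\rvert$ | 129.9 | 197.5 | 4.9 | 227.5 | 2.8 |

In every column, $a>|c|$ and $a'>0$. Since $|r|<\varrho$, all five sequences are negative for $n\ge13$. Together with Table 1 and the sign of $G_n$, this proves that $E,P,Z\in\mathcal Z$ and that $X_n<0$ for $n\ge2$.

Next, $X(1+\tau D)=(1-\frac\tau2)X+\frac\tau2P$. For $3/4\le\tau\le2$, its coefficients with $n\ge2$ are negative, and its coefficient at $n=1$ is at most $\frac58X_1+\frac38P_1<0$. Finally, (4) gives $P\ge P(1)=1/25$, and so $X>0$. ∎

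**Lemma 3.3.** *Let $0\le\theta<1/3$. Then $X(\gamma+i\ell_\theta D)$ is admissible, and $Z^\theta:=X(\gamma q+Dp)$ belongs to $\mathcal Z$.*

*Proof.* By (10) and Lemmas 3.1 and 3.2, $X(1+i\sqrt3D)$ is admissible. With $t=\sqrt{(1-3\theta)/(1+\theta)}\in(0,1]$, we have
$$X(\gamma+i\ell_\theta D)=\frac{1+\theta}3\Big[t\,X(1+i\sqrt3D)+(1-t)\,X\big(1+\tfrac34(1+t)D\big)\Big].$$
The last symbol is an even member of $\mathcal Z$, so the sum is admissible. By (9), $Z^\theta=\frac{1-2\theta}3Z+\theta P\in\mathcal Z$. ∎

**Remark 3.4.** Since $X_1>0$, inequality (5) for $X(1+i\sqrt3D)$ is not a nonnegative combination of the monotonicity and Lipschitz inequalities among the points $y_n$ and $0$. It uses values of $\Phi$ at auxiliary points, which the algorithm never has to evaluate.

## 4. Weak convergence results

By an *input* we mean a sequence $u\in\ell^2$ with $u_n=0$ for $n\le0$. Its *response* is the solution $x$ of (6) with $x_n=0$ for $n\le0$.

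**Lemma 4.1.** *Let $0\le\theta<1/3$ and $0<\ell<\ell_\theta$. In (6), let $\Phi$ be any monotone $\ell$-Lipschitz operator with $\Phi(0)=0$. If the response $x$ to an input $u$ belongs to $\ell^2$, then*
$$\frac{\ell_\theta(\ell_\theta-\ell)}{25}\,\|d\|^2\le2\langle u,Z^\theta x\rangle. \tag{13}$$

*Proof.* Define
$$Q(y,f)=2\langle f,X\gamma y\rangle+\ell_\theta^2\langle y,XDy\rangle-\langle f,XDf\rangle .$$
Lemma 3.3, applied to the nonexpansive operator $\Phi/\ell$, gives $Q(y,(\ell_\theta/\ell)f)\ge0$. Since $XD\ge0$, the function $s\mapsto Q(y,sf)$ is concave. Using $y=(2-z)x$, we obtain
$$Q(y,f)\ge\Big(1-\frac\ell{\ell_\theta}\Big)Q(y,0)=\ell_\theta(\ell_\theta-\ell)\langle d,Pd\rangle\ge\frac{\ell_\theta(\ell_\theta-\ell)}{25}\|d\|^2 .$$

Now put $v=\nu-u$, so that $zf=-px-v$. The form $Q$ is invariant under shifts. Hence
$$\begin{aligned}Q(y,f)&=Q(qx,-px-v)\\&=\big\langle x,X\big(D(\ell_\theta^2|q|^2-|p|^2)-2\gamma\operatorname{Re}(p\bar q)\big)x\big\rangle-2\langle v,Z^\theta x\rangle-\langle v,XDv\rangle .\end{aligned}$$
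The first term vanishes by (8), and $\langle v,XDv\rangle\ge0$. Lemmas 2.2 and 3.3 give $\langle\nu,Z^\theta x\rangle\ge0$. Thus $Q(y,f)\le2\langle u,Z^\theta x\rangle$. ∎

We also need a pointwise estimate. For parameters as in Lemma 4.1 we have $\theta+\ell<1$. Since $x_{n+1}-y_n=d_{n+1}-d_n$, every solution of (7) satisfies
$$\|\nu_{n+1}+\Phi(x_{n+1})\|\le\|u_{n+1}\|+2\|d_{n+1}\|+\|d_n\|. \tag{14}$$
If $\Phi$ is $\varepsilon$-strongly monotone, the left side is at least $\varepsilon\|x_{n+1}\|$.

The next lemma removes the hypothesis $x\in\ell^2$.

**Lemma 4.2.** *Suppose that Assumption 1.1 holds, $0\le\theta<1/3$ and $0<\lambda L<\ell_\theta$. There is a constant $K$, depending only on $\theta$ and $\lambda L$, such that every sequence generated by (3) and every $x^*\in S$ satisfy*
$$\sum_{n\ge0}\|x_n-x_{n-1}\|^2\le K\big(\|x_0-x^*\|^2+\|x_{-1}-x^*\|^2\big). \tag{15}$$

*Proof.* Take $x^*=0$, and let $\Phi,\psi$ be as in Section 3.1. Put $\ell=(\lambda L+\ell_\theta)/2$ and let $0<\varepsilon\le\ell-\lambda L$. Note that $\varepsilon<1/2$. Below, $K$ denotes constants depending only on $\theta$ and $\lambda L$.

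*Step 1: regularized responses are square summable.* For $t\in[0,1]$, let $\Sigma_t$ be the recursion (6) with $(\theta,\Phi)$ replaced by $(t\theta,\varepsilon I+t\Phi)$. This operator is $\varepsilon$-strongly monotone and $\ell$-Lipschitz, and $\ell<\ell_\theta\le\ell_{t\theta}$.

If a response of $\Sigma_t$ lies in $\ell^2$, then (13) and (14) give
$$\|d\|^2\le K\|u\|\,\|x\|,\qquad \varepsilon\|x\|\le\|u\|+3\|d\| .$$
Consequently $\|x\|\le\Gamma\|u\|$, where $\Gamma$ depends on $\varepsilon$ but not on $t$ or $u$.

Call $t$ *stable* if all responses of $\Sigma_t$ lie in $\ell^2$. For $t=0$, nonexpansiveness and $\operatorname{prox}_\psi0=0$ give
$$\|x_{n+1}\|\le(1-2\varepsilon)\|x_n\|+\varepsilon\|x_{n-1}\|+\|u_{n+1}\|,$$
so $0$ is stable.

Suppose that $t$ is stable, and let $x$ be the response of $\Sigma_{t'}$ to an input $u$. Then $x$ solves $\Sigma_t$ with forcing
$$u'_{n+1}=u_{n+1}+(t'-t)\big(\theta d_n-\Phi(y_n)\big).$$
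Write $\|\cdot\|_N$ for the $\ell^2$ norm over the indices $n\le N$. Truncating $u'$ after index $N$ does not change $x_n$ for $n\le N$. Since $2\theta+3\ell<3$, it follows that
$$\|x\|_N\le\Gamma\|u'\|_N\le\Gamma\|u\|+3\Gamma|t'-t|\,\|x\|_N .$$
Hence $t'$ is stable whenever $|t'-t|\le1/(6\Gamma)$. After finitely many steps, $t=1$ is stable.

*Step 2: removing the regularization.* Take the iterates $x_n$, $n\ge1$, of (3), and extend them by zero to $n\le0$. The resulting sequence is the response of (6) to the input whose only possibly nonzero entries are
$$u_1=(1+\theta)x_0-\theta x_{-1}-\Phi(2x_0-x_{-1}),\qquad u_2=-\theta x_0+\Phi(2x_1)-\Phi(2x_1-x_0),$$
where $x_0,x_{-1}$ are the original starting points. Clearly $\|u\|\le K(\|x_0\|+\|x_{-1}\|)$.

Let $x^\varepsilon$ be the response of $\Sigma_1$ to $u$, and let $d^\varepsilon=(1-z)x^\varepsilon$. By Step 1, $x^\varepsilon\in\ell^2$. The first two steps of the recursion give $\|x_1^\varepsilon\|+\|x_2^\varepsilon\|\le K\|u\|$.

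The coefficients of $Z^\theta$ decay exponentially, so $Z^\theta=Z^\theta(1)+(1-z)\widetilde Z$ for some symbol $\widetilde Z$. Since $u$ is supported on $\{1,2\}$, inequality (13) yields
$$\|d^\varepsilon\|^2\le K\big(\|u\|^2+\|u\|\,\|d^\varepsilon\|\big).$$
Thus $\|d^\varepsilon\|\le K\|u\|$, uniformly in $\varepsilon$.

For each $n\ge1$, continuity gives $x_n^\varepsilon\to x_n$ as $\varepsilon\to0$. Fatou's lemma now bounds the terms $n\ge2$ in (15). The terms $n=0,1$ are bounded directly, using $\|x_1\|\le\|u_1\|$. ∎

**Theorem 4.3.** *Suppose that Assumption 1.1 holds, $\theta\ge0$, $\lambda>0$ and*
$$3(\lambda L)^2<(1-3\theta)(1+\theta). \tag{16}$$
*Then, for all $x_{-1},x_0\in\mathbb H$, the sequence (3) converges weakly to a point of $S$, and*
$$\sum_{n\ge1}\operatorname{dist}^2\big(0,\mathcal Ax_n+N_{\mathcal C}(x_n)\big)<\infty. \tag{17}$$

*Proof.* Fix $x^*\in S$ and translate it to $0$. By Lemma 4.2, $\sum\|d_n\|^2<\infty$. Since
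$$\nu_{n+1}+\Phi(x_{n+1})\in\lambda(\mathcal A+N_{\mathcal C})(x_{n+1}),$$
estimate (14) with $u=0$ proves (17). It follows that every weak cluster point of $\{x_n\}$ lies in $S$.

Take the inner product of (7), with $u=0$, and $2x_{n+1}$. Using $\langle\nu_{n+1},x_{n+1}\rangle\ge0$ and $\langle f_n,y_n\rangle\ge0$, we get
$$2\langle d_{n+1}-\theta d_n,x_{n+1}\rangle+2\langle f_n,d_{n+1}-d_n\rangle\le0 .$$
For $n\ge1$, put
$$a_n=\|x_n\|^2-\theta\|x_{n-1}\|^2+2\langle f_{n-1},d_n\rangle .$$
Expanding the preceding inequality gives
$$a_{n+1}-a_n\le\theta\|d_n\|^2+2\theta\langle d_n,d_{n+1}\rangle+2\langle f_n-f_{n-1},d_n\rangle. \tag{18}$$
The right side is absolutely summable, since $\|f_n-f_{n-1}\|\le\|2d_n-d_{n-1}\|$. Hence $\{a_n\}$ is bounded above.

Because $d_n\to0$ and $\|f_{n-1}\|\le\|y_{n-1}\|$, we also have
$$a_n=(1-\theta)\|x_n\|^2+o(1)\,(1+\|x_n\|).$$
Therefore $\{x_n\}$ and $\{a_n\}$ are bounded. By (18), $\{a_n\}$ converges, and so does $\|x_n-x^*\|$. Since $x^*\in S$ was arbitrary, Opial's lemma completes the proof. ∎

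The converse extends the rotation example of [16] to the inertial method.

**Theorem 4.4.** *Let $\theta\ge0$ and $\lambda,L>0$ violate (16). Then there is a linear operator satisfying Assumption 1.1 with $\mathcal C=\mathbb H=\mathbb R^2$ for which (3) has a nonconvergent orbit.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $z\ne1$ on the unit circle, put $a=-p(z)/q(z)$ and $\mathcal Ax=ax/\lambda$. Then $0\in S$, and $x_n=z^{-n}$ is a nonconvergent solution of (3). By (8),
$$\operatorname{Re}a=\frac{D(D-1+3\theta)}{2(1+2D)} .$$

If $\theta<1/3$, choose $z$ with $D=1-3\theta$. Then $\operatorname{Re}a=0$, and (8) gives $|a|=\ell_\theta\le\lambda L$.

If $\theta\ge1/3$, then $\operatorname{Re}a\ge0$ for every $z$, and $|a|\le\lambda L$ when $z$ is close enough to $1$.

In both cases, $\mathcal A$ is monotone and $L$-Lipschitz. ∎

**Remark 4.5.** Theorem 4.3 also holds with $P_{\mathcal C}$ and $N_{\mathcal C}$ replaced by $\operatorname{prox}_{\lambda g}$ and $\partial g$, where $g$ is proper, convex and lower semicontinuous and $\mathcal A+\partial g$ has a zero. The proof is the same, with $\psi=\lambda(g-g(0)+\langle\mathcal A0,\cdot\rangle)$. By [17], it does not extend to arbitrary maximally monotone operators. The subdifferential structure enters through Lemma 2.2, because $Z^\theta$ is not even.

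## 5. Linear convergence result

**Theorem 5.1.** *Under the hypotheses of Theorem 4.3, suppose that $\mathcal A$ is $\mu$-strongly monotone for some $\mu>0$. Then (3) converges $R$-linearly to the unique solution of VIP (1).*

*Proof.* Translate the solution to $0$. By (14),
$$\lambda\mu\|x_{n+1}\|\le2\|d_{n+1}\|+\|d_n\| .$$
Together with Lemma 4.2, this shows that $T_N:=\sum_{n\ge N}\|x_n\|^2$ is finite. Apply the same two estimates with $x_N,x_{N+1}$ as starting points. This gives a constant $K'$, independent of $N$, such that
$$T_{N+2}\le K'\big(\|x_N\|^2+\|x_{N+1}\|^2\big)=K'(T_N-T_{N+2}).$$
Thus $T_{N+2}\le\frac{K'}{1+K'}T_N$, and $\|x_N\|^2\le T_N$ decays geometrically. ∎

## 6. Application to optimal control

Consider the problems of [7, Section 6]. The control $u\in L^2([0,T];\mathbb R^m)$ takes values in a compact box, and the state solves a linear differential equation with continuous coefficients. The terminal state is then $\mathcal Ku+k$ for a bounded linear map $\mathcal K$ and a fixed vector $k$.

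Suppose that the terminal cost $\phi$ is convex with an $L_\phi$-Lipschitz gradient. Optimal controls exist by weak compactness. They are the solutions of VIP (1) with
$$\mathcal Au=\mathcal K^*\nabla\phi(\mathcal Ku+k).$$
If $0\le\theta<1/3$ and $0<\lambda L_\phi\|\mathcal K\|^2<\ell_\theta$, Theorem 4.3 shows that the controls generated by (3) converge weakly to an optimal control. Their states converge uniformly, because the control-to-state map is affine and compact. We do not claim that this range is sharp within this subclass.

## 7. Final remarks

Condition (16) describes exactly the constant parameters $\theta\ge0$ and $\lambda>0$ for which (3) converges under Assumption 1.1. Neither constraints nor nonlinearity reduce the range allowed by planar linear problems.

Since $\ell_\theta$ is decreasing, positive inertia always lowers the step-size threshold. The authors of [7] ask for modifications of the method that permit $\theta=1$. Theorem 4.4 shows that, with constant steps, a modification is needed already at $\theta=1/3$.

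We have not treated negative inertia or variable step sizes. In particular, our results cover the adaptive rule of [7] only when its steps eventually become constant and satisfy (16).
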